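# Constraint reserves for linear systems with preview information: exact orders under slowly drifting disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint margin needed to follow a drifting disturbance with $N$ steps of exact preview is studied. The system is linear and reachable, and its polytopic constraints only just accommodate the worst constant disturbances. We assume that these disturbances are finite in number, and that the constraints active there are nondegenerate and have no unit-circle zeros except at one. Outside a null set of disturbance directions, the least margin achievable by any controller at small drift rate $\lambda$ is then either exactly zero or of exact order $\lambda^{\nu/g}$, for integers $1\le g\le\nu$ that we characterize. For long previews, and right-invertible active constraints with no zeros outside the unit disc, the order is found jointly in $\lambda$ and $N$.

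## I. Introduction

Controllers for constrained systems with persistent disturbances commonly divide the constraints into two shares: one holds the steady state, and the other is kept in reserve for transients. The division is explicit in the preview model predictive control (MPC) scheme of Baldivieso Monasterios and Trodden [1]. There, a fraction $\alpha$ of each constraint set contains the equilibria, and a fraction $\beta\le 1-\alpha$ contains a terminal set, which is translated to the equilibrium of the last previewed disturbance. The preview may then change by a sufficiently small amount $\lambda$ per step. Strict steady-state margins are also assumed in tracking MPC [2] and in regulation under saturation [3].

How large the reserve has to be appears not to have been asked. Set recursions can be applied to a given rate limit [4], but do not reveal a scaling law. Low-gain feedback keeps saturated integrator chains bounded under unmatched disturbances [5], but not within prescribed state constraints. Critical disturbance scalings for invariant sets have been studied without a rate limit or preview [6], [7]. The closest work on preview is that of Liu and Ozay [8]. They show that the state projection of the maximal robust control invariant set converges exponentially in the preview length, under assumptions that make it nonempty for some finite preview. Our question concerns the threshold at which such a set comes into existence.

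The aim of this note is to find the least reserve $\beta_N(\lambda)$ over all controllers with exact preview, including nonlinear ones with memory. Following the moving equilibrium gives $\beta_N(\lambda)=O(\lambda)$, and this can be far from optimal.

Our contributions hold under the nondegeneracy assumptions of Section II, with a null set of disturbance directions excluded. First, for each $N$, the reserve either vanishes for all small $\lambda$ or has exact order $\lambda^{\nu/g}$. Every rational exponent of at least one occurs. Second, suppose the active constraints are right-invertible with no zeros outside the unit disc. Then a reserve that persists for long previews has exact order $(\lambda/N)^{\nu/g}+\lambda^{\nu/(g-1)}$, the last term being absent if $g=1$. Third, for an integrator chain limited by its single input, $g$ is determined by a discrete moment problem.

The proofs adapt three familiar devices: interpolation conditions and their duals from $\ell_1$ control [9], sign-constrained responses from non-overshooting design [10], and slow corrections as in low-gain feedback [3], [5]. An averaging argument extends their reach to arbitrary controllers.

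Section II states the problem. Section III introduces the sets that determine the exponent, and Section IV gives the main results. Examples follow in Section V and conclusions in Section VI. Proofs are in the Appendix.

*Notation and basic definitions:* $|\cdot|$ is the Euclidean norm, $\oplus$ is the Minkowski sum, and vector inequalities are componentwise. For a sequence $a$ on $k\ge0$, we write $\hat a(\zeta)=\sum_k a(k)\zeta^k$, $\|a\|_1=\|\hat a\|_1=\sum_k|a(k)|$ and $\Delta a(k)=a(k+1)-a(k)$. Convolution is denoted by $*$. The letter $c$ denotes positive constants that may change between occurrences, and $\asymp$ means equality up to such constants. We use the convention $t^{\nu/0}=0$.

## II. Problem setup

### A. System, information and objective

Consider
$$x^+=Ax+Bu+w,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with $z=(x,u)$ and constraint set $\mathcal Z=\{z:Fz\le\mathbf 1\}$.

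**Assumption 1 (System and sets).** $(A,B)$ is reachable, $\mathcal Z$ is bounded, and the disturbance set $\mathbb W$ is a polytope containing the origin.

**Assumption 2 (Drift and preview).** The disturbance satisfies $w(k)\in\mathbb W$ and $|w(k+1)-w(k)|\le\lambda$. The input $u(k)$ may be any function of $w(0),\dots,w(k+N-1)$, where $N\ge1$. The controller also chooses $x(0)$, knowing $w(0),\dots,w(N-1)$.

This is the update rule of [1] with the change confined to the last entry of the preview. Our lower bounds remain valid if other entries may be revised as well. The upper bounds use exactness of the preview.

A reserve $\beta\ge0$ is *sufficient* if some controller achieves $z(k)\in(1+\beta)\mathcal Z$ for all $k$ and all such disturbances. The infimum of the sufficient reserves is $\beta_N(\lambda)$.

### B. Critical disturbances

An *equilibrium* for $w$ is a pair $z$ with $x=Ax+Bu+w$. Call $w\in\mathbb W$ *critical* if it has no equilibrium in the interior of $\mathcal Z$.

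**Assumption 3 (No spare steady-state capacity).** Every $w\in\mathbb W$ has an equilibrium in $\mathcal Z$. The set of critical disturbances is finite and nonempty.

By convexity, each critical $w^*$ is a vertex of $\mathbb W$. Its *edge directions* are the unit vectors along the edges leaving it. Fix an equilibrium $z^*\in\mathcal Z$ for $w^*$, let $[C\ D]$ be the $r$ rows of $F$ active there, and put
$$P(\sigma)=\begin{bmatrix}A-\sigma I&B\\C&D\end{bmatrix}.$$
The (invariant) *zeros* are the points at which $P$ falls below its normal rank.

**Assumption 4 (Active constraints).** At each critical $w^*$:

1. the left kernel of $P(1)$ is spanned by one vector $(p_*,\mu_*)$, with $\mu_*>0$;
2. $P$ has no zero on the unit circle, except possibly $\sigma=1$.

The first condition says that the linear program for the least-scaled equilibrium has unique, strictly positive multipliers on the active rows. It implies that the normal rank of $P$ is $n+r$ or $n+r-1$.

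In the first case we call $w^*$ *right-invertible*, and $\nu$ is the multiplicity of the zero at one. For instance, when the active rows are $m$ independent input bounds, the zeros are the eigenvalues of $A$ and $\nu$ counts integrators. In the second case, which includes $r=m+1$, we set $\nu=1$.

## III. Responses at a critical equilibrium

### A. Absorbable directions and drift

Fix a critical $w^*$ and work in deviations from $(z^*,w^*)$. The *slack* of a trajectory is $s=-Cx-Du$, so the active constraints read $s\ge-\beta\mathbf 1$. A *response* to $e\in\mathbb R^n$ is a trajectory of (1) with $x(0)=0$, $w(N-1)=e$ and $w(k)=0$ otherwise. It is a possible reaction to a pulse that has just come into view.

Let $\mathcal E_N$ be the convex cone of vectors $e$ having an exponentially decaying response with $s\ge0$. These cones increase with $N$, and $\mathcal E_\infty$ denotes their union.

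Let $\mathcal V_j$ be the subspace of initial states of undisturbed trajectories that have zero slack and are polynomial in time, of degree less than $j$. In particular $\mathcal V_0=\{0\}$. For $N\le\infty$, define
$$\mathcal C_{N,j}=\mathcal E_N\oplus\mathcal V_j\quad(0\le j<\nu),\qquad \mathcal C_{N,\nu}=\mathbb R^n.$$

The *index* $g$ of $w^*$ is the least $j$ for which $\mathcal C_{N,j}$ contains all its edge directions. The problem is *regular for $N$* if, at each critical vertex, no edge direction lies on the boundary of any $\mathcal C_{N,j}$. The cones depend only on $(A,B,C,D,N)$, and their boundaries have Lebesgue measure zero.

### B. Two properties of responses

A pulse in $\mathcal V_j$ causes a drift, which can be removed cheaply if it is removed slowly.

**Lemma 1 (Slow removal of drift).** Let $1\le j<\nu$ and $q\in\mathcal V_j$. Then $p_*^\top q=0$. Moreover, for every integer $L\ge1$ there is a response to $q$ with
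$$\|z\|_1\le cL^j,\qquad \|s\|_1\le cL^{j-\nu},$$
where $c$ is independent of $L$.

Persistent pulses of size $\lambda$ therefore displace the state by $O(\lambda L^j)$ and use a reserve of $O(\lambda L^{j-\nu})$. Keeping the former bounded suggests a reserve of $\lambda^{\nu/j}$. The converse rests on the next result.

**Lemma 2 (Averaged response of any controller).** Let $e$ be an edge direction with $w^*+\lambda e\in\mathbb W$, and let $\beta\le1$ be sufficient. Take $\varpi_1,\varpi_2,\ldots\ge0$ with $\rho=1-\sum_j\varpi_j>0$. There are a sequence $z^a$ and a point $z^b$, all in $(1+\beta)\mathcal Z-z^*$, such that
$$z(k)=z^a(k)-\sum_{j\ge1}\varpi_jz^a(k+j)-\rho z^b\tag{2}$$
is a response to $\lambda e$. Their slacks satisfy $s^a\ge-\beta\mathbf 1$ and $|s^b|\le c\beta$, where $c$ depends only on $\mu_*$.

## IV. The least reserve under drifting disturbances

### A. Fixed preview

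**Theorem 1.** Suppose Assumptions 1–4 hold and the problem is regular for a fixed finite $N$. Then, for all sufficiently small $\lambda>0$,
$$\beta_N(\lambda)\asymp\max_{w^*}\lambda^{\nu/g},$$
where the maximum is over the critical vertices, each with its own $\nu$ and $g$. If every index is zero, the reserve $\beta=0$ is itself sufficient.

Thus, for regular problems, admissibility of the constant disturbances extends to all slow ones exactly when every edge direction lies in $\mathcal E_N$. If no critical vertex is right-invertible, the only alternative is a linear reserve.

### B. Increasing preview

**Theorem 2.** Suppose Assumptions 1–4 hold and the problem is regular for $N=\infty$. Suppose also that every critical vertex is right-invertible, with no zeros in $|\sigma|>1$. Let $g$ denote the index for $N=\infty$. Then, at each critical vertex, either $g=0$ or $\nu-g$ is positive and even.

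Let $N_0$ be any finite preview for which, at each critical vertex, the edge directions are interior to $\mathcal C_{N_0,g}$; such an $N_0$ exists. There is a $\lambda_0>0$ such that, uniformly in $N\ge N_0$ and $0<\lambda\le\lambda_0$,
$$\beta_N(\lambda)\asymp\max_{w^*:\,g\ge1}\Big[(\lambda/N)^{\nu/g}+\lambda^{\nu/(g-1)}\Big].$$
An empty maximum is zero.

Under these hypotheses, a finite preview removes the reserve whenever $\nu\le2$ at every critical vertex. If instead the largest index is one, the reserve tends to zero polynomially in $N$, but no finite preview removes it.

**Remark 1 (Use within MPC).** The proofs construct a trajectory $z^{\rm r}$ in which $u^{\rm r}(k)$ and $x^{\rm r}(k+1)$ depend on the disturbance up to time $k+N-1$. Given $N+H-1$ steps of preview, a horizon-$H$ controller can impose the terminal constraint $x(H)=x^{\rm r}(k+H)$. Shifting its plan and appending $u^{\rm r}(k+H)$ proves recursive feasibility, with the same reserve and any cost.

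### C. Integrator chains

**Proposition 1 (Moment test).** Let $m=1$ and $(A-I)^n=0$, and let the only active constraint be the lower bound on $u$. Then Assumption 4 holds at $w^*$, with $\nu=n$. Write $-e=\sum_{i<n}\gamma_i(A-I)^iB$. For $j<n$, the cone $\mathcal C_{N,j}$ has the same interior and closure as the set of $e$ for which
$$\gamma_i=\sum_{\tau\le N-1}h_\tau\binom{\tau}{i},\qquad 0\le i<n-j,\tag{3}$$
has a finitely supported solution $h\ge0$. Here $\tau$ ranges over integers, including negative ones.

For a regular problem with one edge direction, $n-g$ is therefore the number of leading coefficients $\gamma_i$ that are the binomial moments of a nonnegative measure on the available lead times.

## V. Illustrative examples

*Double integrator.* Take the example of [1]:
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}1/2\\1\end{bmatrix},\quad \|x\|_\infty\le10,\quad |u|\le3,\quad w=w_1(1,1).$$
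Enlarge the disturbance range to $|w_1|\le3$. Equilibria have $u=-w_1$ and $x_2=-w_1/2$, so only the two endpoints are critical, and they are symmetric. Here $\gamma$ is proportional to $(1,1/2)$, so (3) asks for a mean lead time of $1/2$. Theorem 1 gives, for small $\lambda$,
$$\beta_1(\lambda)\asymp\lambda^2,\qquad\beta_N(\lambda)=0\quad(N\ge2).$$

For comparison, consider the scheme of [1] with a fixed horizon and a fixed stabilizing terminal gain $K_f=[k_1\ k_2]$. Stability forces $k_2<k_1/2<0$, so its target is $w_1(a,-1/2)$ with $a=(2-k_2)/(-2k_1)>1/4$. Its untranslated terminal set is invariant and satisfies $|K_fx|\le3\beta$. Since $(K_f,A+BK_f)$ is observable, that set has size $O(\beta)$.

Start at the target for $w_1=3$, and lower the last previewed value by $\epsilon=\lambda/\sqrt2$. The terminal constraint requires input deviations $h_\tau\ge-3\beta$ with
$$\sum_{\tau=0}^{N-1}h_\tau(\tau+\tfrac12,1)-\epsilon(1,1)=-\epsilon(a,-\tfrac12)+O(\beta).$$
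Taking the inner product with $(1,-1/2)$ gives $\sum\tau h_\tau=-\epsilon(a-1/4)+O(\beta)$. This design therefore needs $\beta\ge c\lambda$, whichever gain and horizon are fixed.

*Triple integrator.* Let
$$A=\begin{bmatrix}1&1&1/2\\0&1&1\\0&0&1\end{bmatrix},\quad B=\begin{bmatrix}1/6\\1/2\\1\end{bmatrix},\quad w=(0,0,w_3),$$
with $|u|,|w_3|\le1$ and $\|x\|_\infty\le10$. Now $\gamma=(1,-1/2,1/3)$. The first two moments are interior to the moment cone already for $N=1$. The third cannot be matched, even approximately, because $\binom\tau2+\binom\tau1\ge0$ on the integers while $\gamma_2+\gamma_1<0$. Hence $g=1$, and Theorem 2 gives
$$\beta_N(\lambda)\asymp(\lambda/N)^3$$
for all $N\ge1$ and small $\lambda$.

*Other exponents.* For a chain of length $n$ with $N=1$ and $1\le g<n$, choose $\gamma_0=1,\gamma_1,\dots,\gamma_{n-g-1}$ interior to the moment cone, and $(-1)^{n-g}\gamma_{n-g}<0$. Take $|u|\le1$, loose state bounds, and $\mathbb W$ the segment between $\pm\sum\gamma_i(A-I)^iB$. Since $(-1)^i\binom\tau i\ge0$ for $\tau\le0$, the exponent is $n/g$.

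For exponent one, take $x_1^+=x_2+w_1$ and $x_2^+=u+w_2$, with $|x_1|,|u|\le1$, $|x_2|\le10$, and $\mathbb W$ the segment between $\pm(3,-1)$. At $w^*=(3,-1)$ two constraints are active, so $\nu=1$. Their slacks obey $s_1(k+2)+s_2(k)=-w_2(k)-w_1(k+1)$, and $\mathcal E_N$ is the nonpositive quadrant. Hence $\beta_N(\lambda)\asymp\lambda$ for each $N$.

## VI. Conclusions

For regular, nondegenerate problems, the least reserve needed to follow a slowly drifting disturbance is zero or a rational power of the drift rate. The power is fixed by the zeros of the active constraints and by the pulses that the preview allows them to absorb. Boundary directions and unit-circle zeros away from one are not covered, and the constants have not been optimized.

## Appendix

### A. A normal form, and proof of Lemma 1

For a trajectory with $x(0)=0$, put $v(k)=(x(k+1),u(k))$. Then
$$\begin{bmatrix}I-\zeta A&-B\\-\zeta C&-D\end{bmatrix}\hat v=\begin{bmatrix}\hat w\\\hat s\end{bmatrix},$$
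and the matrix equals $-P(1/\zeta)\operatorname{diag}(\zeta I,I)$. We use the Smith form [11]: unimodular row and column operations diagonalize any polynomial matrix, with each diagonal entry dividing the next.

By reachability, $[I-\zeta A,\,-B]$ has full row rank for every complex $\zeta$. So there is a unimodular $[G_w\ G_y]$ that transforms it to $[I\ 0]$. The trajectories are exactly
$$\hat v=G_w\hat w+G_y\hat y,\qquad \hat s=S_w\hat w+S_y\hat y,$$
where $S_w,S_y$ are polynomial and $y$ is a free sequence in $\mathbb R^m$. Conversely, $\hat y$ is a polynomial matrix times $\hat v$.

Put $S_y$ in Smith form, absorbing the column operations into $y$. For a unimodular $U$, with rows $U_i$, we obtain
$$\hat f_i:=U_i(\hat s-S_w\hat w)=d_i\hat y_i,\qquad i=1,\dots,r.\tag{4}$$
By Assumption 4, $d_1,\dots,d_{r-1}$ have no zeros on the unit circle. In the right-invertible case, $d_r$ is $(1-\zeta)^\nu$ times another such polynomial. Otherwise the last equation reads $\hat f_r=0$. In both cases we can scale $U_r$ so that
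$$U_r(1)=\mu_*^\top,\qquad -U_r(1)S_w(1)=p_*^\top.\tag{5}$$

To prove Lemma 1, take the response to $q$ that is zero before time $N$ and follows a polynomial zero-slack trajectory, of degree less than $j$, thereafter. Both $(1-\zeta)^j\hat y$ and $\hat f$ are polynomials. Hence $\hat y_i$ is a polynomial for $i<r$. Also $\hat f_r(1)=0$ because $j<\nu$, which by (5) gives $p_*^\top q=0$.

Let $b=L^{-1}\sum_{k<L}\zeta^k$. Then
$$\|b\|_1=1,\qquad\|(1-\zeta)b\|_1=2/L,\qquad\|(1-b^\nu)/(1-\zeta)\|_1\le\nu L.$$
Set $\hat y_i=0$ for $i>r$, which does not affect the slack, and replace $\hat y_r$ by $(1-b^\nu)^j\hat y_r$. The new response has $\|z\|_1\le cL^j$. By (4), its slack is a fixed polynomial vector times
$$(1-\zeta)^{\nu-j}\,[1-(1-b^\nu)^j].$$
The bracket is $b^\nu$ times a polynomial of norm at most $2^j$. Thus $\|s\|_1\le cL^{j-\nu}$. ∎

### B. Proof of Lemma 2

For a set $I=\{t_0<\dots<t_l\}$ of positive integers, consider the disturbance equal to $w^*+\lambda e$ at the times $t_i+N-1$, and to $w^*$ otherwise. It satisfies Assumption 2. Let $z_I$ be the closed-loop deviation from $z^*$, and let $I^-=I\setminus\{t_l\}$. The controller cannot distinguish $I$ from $I^-$ before time $t_l$. Hence $(z_I-z_{I^-})(t_l+\cdot)$ is a response to $\lambda e$.

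Fix $t_0$ and give $I$ the weight $\rho\prod_{i=1}^l\varpi_{t_i-t_{i-1}}$. These weights sum to one. Let $z^a_{t_0}(k)$ be the weighted average of $z_I(t_l+k)$. The weighted average of the responses is then
$$z^a_{t_0}(k)-\sum_j\varpi_jz^a_{t_0}(k+j)-\rho z_\emptyset(t_0+k).$$
Take Cesàro means over $t_0$, and pass to a subsequence along which every term converges for every $k$. This gives (2).

The limit $z^b$ of the means of $z_\emptyset$ is independent of $k$, so it is an undisturbed equilibrium, and therefore $\mu_*^\top s^b=0$. Convexity gives the set memberships and $s^a,s^b\ge-\beta\mathbf 1$. Since $\mu_*>0$, we obtain $|s^b|\le c\beta$. ∎

### C. Proof of Theorem 1: upper bound

*Equilibrium map.* Take the barycentric subdivision of $\mathbb W$. Assign $z^*$ to each critical vertex and an interior equilibrium to every other vertex of the subdivision, and interpolate affinely. Each simplex has at most one critical vertex. The resulting equilibrium map $z_f=(x_f,u_f)$ is therefore Lipschitz, and its margin in every constraint is at least a constant times the distance to the critical set.

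Fix $\delta>0$ so that the balls of radius $4\delta$ about the critical vertices are disjoint, and so that in each ball $z_f$ has a uniform margin in the rows inactive at $z^*$. Let $\ell(k)$ be the distance from $w(k)$ to the critical set. Call $k$ *near* if $\ell(k)\le\delta$.

*Reference and residuals.* Let $R$ be a large constant, with $R\lambda\le\delta$. Define $\omega:\mathbb W\to\mathbb W$ by moving a point at distance $\ell\le4\delta$ from $w^*$ towards $w^*$ by $\min\{\ell,R\lambda,4\delta-\ell\}$, and fixing all other points. This map is 2-Lipschitz. Put $\omega_k=\omega(w(k))$, with $w(-1)=w(0)$, and take the reference $\bar z(k)=z_f(\omega_{k-1})$. The error $z-\bar z$ obeys (1) with disturbance
$$e(k)=[w(k)-\omega_k]+[\omega_k-\omega_{k-1}+x_f(\omega_{k-1})-x_f(\omega_k)].\tag{6}$$
This residual is $O(\lambda)$ and is known at time $k-N+1$. Applying a deadbeat gain to the error gives $\beta_N=O(\lambda)$. So assume from now on that $g<\nu$ at every critical vertex.

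By regularity, there is a finitely generated cone $\mathcal K\subseteq\mathcal C_{N,g}$ containing the edge directions in its interior. At a near time, the first bracket in (6) lies in the cone generated by the edge directions. If $\ell(k)\le(R-1)\lambda$, the second bracket vanishes. Otherwise the first has norm at least $(R-1)\lambda$, while the second has norm at most $c\lambda$, with $c$ independent of $R$. For $R$ large there is consequently an $\eta\in(0,1)$ such that, at near times,
$$|e'-e(k)|\le\eta|e(k)|\implies e'\in\mathcal K.\tag{7}$$

By Carathéodory's theorem, every $e'\in\mathcal K$ splits as $e^0+q$. Here $e^0$ is a nonnegative combination of a fixed finite subset of $\mathcal E_N$, $q\in\mathcal V_g$, and both the coefficients and $|q|$ are at most $c|e'|$.

*Superposition.* For later use, suppose more generally that each near residual is $e^0+\sum_{1\le j<\nu}q_j$, with the coefficients of $e^0$ of size $O(\lambda)$, $q_j\in\mathcal V_j$ and $|q_j|\le\lambda_j=O(\lambda)$. We show that a reserve
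$$c\sum_j\lambda_j^{\nu/j}\tag{8}$$
suffices, maximized over the critical vertices.

Build the error as a sum of one trajectory per residual. For a near time $\tau$, start a response at time $\tau-N+1$. For $e^0$, use the responses defining $\mathcal E_N$. For $q_j$, expand in a fixed basis and use Lemma 1 with $L_j=\lfloor(\epsilon/\lambda_j)^{1/j}\rfloor$, where $\epsilon$ is a small constant. Switch this trajectory to the deadbeat gain at the first time after $\tau$ at which $\ell\ge2\delta$. All other residuals are left to the deadbeat gain from the outset. This rule is causal, and responses starting before time zero are included in the choice of $x(0)$.

At any time, the unswitched responses have total norm at most $c\lambda+c\sum_j\lambda_jL_j^j$. A deadbeat phase lasts at most $n$ steps. The whole error is therefore at most $c(\lambda+\epsilon)$, with $c$ independent of $\epsilon$.

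If $\ell(k)>\delta/2$, the reference has a fixed margin in every row, which absorbs this error for small $\epsilon$ and $\lambda$. If $\ell(k)\le\delta/2$, the same holds for the inactive rows. In that case, for small $\lambda$, all times in $[k-n,k+N]$ are near the same $w^*$. So every deadbeat phase has ended, and every remaining response belongs to $w^*$. The reference satisfies the active rows, and the error has slack at least $-c\sum_j\lambda_jL_j^{j-\nu}$. This proves (8).

For Theorem 1, only $q_g$ is present, with $\lambda_g=c\lambda$. If $g=0$, the sum is empty. ∎

### D. Two dual lemmas

Let $w^*$ be right-invertible. Consider the real and imaginary parts of the derivatives $\hat f_i^{(l)}(\zeta_0)$, where $\zeta_0$ is a zero of $d_i$ in the open unit disc with multiplicity greater than $l$. Call these the *interpolation functionals*. By (4), they vanish on bounded trajectories from the origin.

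For a linear combination $\Lambda_0$ of them and a polynomial $Y$, define coefficients $(\mu,p)$ by
$$\Lambda_0+\sum_kY(k)f_r(k)=\sum_k\big[\mu(k)^\top s(k)+p(k)^\top w(k)\big]\tag{9}$$
for all finitely supported $(s,w)$. The contribution of $\Lambda_0$ to $\mu$ decays exponentially. Writing $U_r=\sum_lU_{r,l}\zeta^l$, the contribution of $Y$ is $\sum_lU_{r,l}^\top Y(k+l)$. By (5), this polynomial has the same leading term as $Y(k)\mu_*$.

**Lemma 3 (Certificate).** Let $0\le\kappa<\nu$, and let $p_0^\top e\le0$ for all $e\in\mathcal C_{N,\nu-\kappa-1}$. Then (9) can be chosen with $\deg Y\le\kappa$, $\mu\ge0$ and $p(N-1)=p_0$. The sequence $\mu(N+k)$, $k\ge0$, is determined by $p_0$, independently of $N$.

*Proof.* Any functional (9) with $\deg Y\le\kappa$ vanishes on finitely supported trajectories from the origin. Varying $x(k)$ and $u(k)$ freely gives, for $k\ge1$,
$$p(k)^\top[A\ B]+\mu(k)^\top[C\ D]=[p(k-1)^\top\ 0].$$
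Hence, as formal power series,
$$\sum_{k\ge0}\sigma^k\,[p(N+k)^\top\ \mu(N+k)^\top]\,P(\sigma)=[p(N-1)^\top\ 0].\tag{10}$$
Since $P$ has full normal row rank, this proves the last assertion.

Let $\mathcal M(s,w)$ list the interpolation functionals and the moments $\sum_kk^lf_r(k)$, $l\le\kappa$. Put $Te=-\mathcal M(0,\zeta^{N-1}e)$.

Suppose $Te=\mathcal M(s,0)$ with $s\ge0$ finitely supported. Take $\hat y_i=\hat f_i/d_i$ for $i\le r$, and zero otherwise. This gives a rational response to $e$ with slack $s$. Its only possible pole in the closed disc is at one, of order at most $\nu-\kappa-1$. Its polynomial part is an undisturbed zero-slack trajectory, and subtracting that part from time $N$ onwards leaves an exponentially decaying response. Thus $e\in\mathcal C_{N,\nu-\kappa-1}$.

In particular, $p_0$ annihilates $\ker T$. So $\varphi(Te)=-p_0^\top e$ defines a functional on $\operatorname{ran}T$, nonnegative at every $\mathcal M(s,0)\in\operatorname{ran}T$ with $s\ge0$. By Farkas' lemma, it has an extension that is nonnegative on the polyhedral cone of all $\mathcal M(s,0)$ with $s\ge0$ supported in $[0,N-1]$.

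If instead $s$ is supported in $[N,\infty)$, then $\mathcal M(s,0)$ already lies in $\operatorname{ran}T$. Indeed, a functional annihilating $\operatorname{ran}T$ has $p(N-1)=0$, and so has $\mu(k)=0$ for $k\ge N$ by (10). Therefore $\varphi\circ\mathcal M$ is the required functional. ∎

**Lemma 4 (Test inequality).** Let $e$ be an edge direction. Suppose (9) has $\deg Y\le\kappa<\nu$ and, for some $c_1>0$,
$$p(N-1)^\top e\ge c_1,\qquad\mu(k)\ge c_1(1+|k-N|)^\kappa\mathbf 1,\qquad\mu\ge\pi*\mu,$$
where $\pi$ is a probability distribution on the positive integers with finite mean $M$. Then, for small $\lambda$, every sufficient $\beta\le1$ satisfies
$$\lambda\le c\min\{M,L\}\,L^{\kappa-\nu}(1+\beta L^\nu)\qquad\text{for all real }L\ge L_0.\tag{11}$$
If $\Lambda_0=0$, then $c$ and $L_0$ depend on $N$ only through $c_1$ and the polynomial $Y(N+\cdot)$.

*Proof.* Put $\phi(k)=\operatorname{sech}((k-N)/L)$ and replace $Y$ in (9) by $\psi=Y\phi$. Call the new coefficients $(\tilde\mu,\tilde p)$.

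For fixed $l$, we have $\phi(k+l)/\phi(k)=1+O(1/L)$. Also, $1/\phi-1$ times a fixed exponentially decaying sequence is $O(1/L)$. Hence $\tilde\mu=\phi\mu(1+O(1/L))$ componentwise, and $\tilde p(N-1)^\top e\ge c_1/2$ for large $L$.

Since $\phi(k)\ge e^{-j/L}\phi(k-j)$, the weights $\varpi_j=(1-c/L)e^{-j/L}\pi_j$ satisfy
$$\tilde\mu\ge\varpi*\tilde\mu,\qquad 0<\rho=1-\textstyle\sum_j\varpi_j\le c\min\{M,L\}/L.$$
The function $t\mapsto L^{-\kappa}\psi(N+Lt)$ and each of its derivatives are $O(e^{-|t|/2})$, uniformly in $L$. Consequently $\|\Delta^j\psi\|_1\le cL^{\kappa+1-j}$ and $\|\tilde\mu\|_1\le cL^{\kappa+1}$.

Apply the modified functional to the bounded response (2). All sums converge absolutely and $\Lambda_0$ vanishes. By (4) and summation by parts,
$$\sum_k\tilde\mu(k)^\top s(k)+\lambda\tilde p(N-1)^\top e=\sum_k\chi(k)^\top v(k),\tag{12}$$
where $\chi$ is a fixed finite combination of forward shifts of $\Delta^\nu\psi$. The first sum equals
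$$\sum_k(\tilde\mu-\varpi*\tilde\mu)(k)^\top s^a(k)-\rho\sum_k\tilde\mu(k)^\top s^b.$$
The weights $\tilde\mu-\varpi*\tilde\mu$ are nonnegative and sum to $\rho\sum_k\tilde\mu(k)$. So this expression is at least $-c\beta\rho L^{\kappa+1}$.

Similarly, because $z^a$ and $z^b$ are bounded, the right side of (12) is at most $c(\|\chi-\varpi*\chi\|_1+\rho\|\chi\|_1)$. Moreover,
$$\|\chi-\varpi*\chi\|_1\le\min\{2\|\chi\|_1,\ \rho\|\chi\|_1+2M\|\Delta\chi\|_1\}.$$
The right side of (12) is therefore at most $c\min\{M,L\}L^{\kappa-\nu}$, and (11) follows. ∎

### E. Proof of Theorem 1: lower bound

Take a critical vertex with $g\ge1$. By regularity, some edge direction $e$ lies outside the closure of $\mathcal C_{N,g-1}$.

*Right-invertible case.* Separate $e$ from this cone by a vector $p_0$ with $p_0^\top e>0$, and apply Lemma 3 with $\kappa=\nu-g$. Add $\epsilon(k^\kappa+K)$ to $Y$, with $K$ large and then $\epsilon>0$ small. This gives the first two hypotheses of Lemma 4.

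Now $\mu=\mu'+\mu''$, with $\mu'$ nondecreasing and $\mu''$ exponentially decaying. Take $\pi_j=t(1-t)^{j-1}$ with $t>0$ small. Then
$$(\mu'-\pi*\mu')(k)\ge(1-t)^k\mu'(k).$$
Both $|(\pi*\mu'')(k)|$ and $|\mu''(k)-(1-t)^k\mu''(k)|$ are at most $ct(1-t)^k$. Hence, for a small fixed $t$,
$$(\mu-\pi*\mu)(k)\ge(1-t)^k(\mu(k)-ct\mathbf 1)\ge0.$$
Lemma 4 gives $\lambda\le cL^{-g}(1+\beta L^\nu)$. Choosing $L=(2c/\lambda)^{1/g}$ yields $\beta\ge L^{-\nu}$, as required.

*Remaining case.* Here $\nu=g=1$ and $e\notin\mathcal E_N$. Suppose there are sufficient reserves with $\lambda\to0$ and $\beta/\lambda\to0$. Lemma 2 with $\varpi=0$, divided by $\lambda$, gives bounded responses to $e$ with $s\ge-c(\beta/\lambda)\mathbf 1$. By (4), $U_r\hat s$ is a fixed polynomial. For real $\zeta<1$ near one we have $U_r(\zeta)\ge\mu_*^\top/2$, and so
$$\sum_k|s(k)|\zeta^k\le c+\frac{c\beta}{\lambda(1-\zeta)}.$$
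A subsequence of the functions $\hat s$ therefore converges locally uniformly in the open disc. The limit has nonnegative summable coefficients and satisfies $\hat f_r=0$. For $i<r$, its $\hat f_i$ vanishes, with multiplicity, at the zeros of $d_i$ in the open disc.

For this limit, let $\Sigma(k)=\sum_{t\ge k}s(t)$ and $l_0=1+\deg U_r$. For large $k$ we have $\sum_lU_{r,l}\Sigma(k-l)=0$, whence
$$\mu_*^\top\Sigma(k)\le c\,\mu_*^\top[\Sigma(k-l_0)-\Sigma(k)].$$
So $s$ decays exponentially. Taking $\hat y_i=\hat f_i/d_i$ for $i<r$, and zero otherwise, gives an exponentially decaying response with this slack. Thus $e\in\mathcal E_N$, a contradiction. Hence $\beta_N(\lambda)\ge c\lambda$. ∎

### F. Proof of Theorem 2

*Lower bound and parity.* Suppose $g\ge1$. Separate an edge direction $e$ from the closure of $\mathcal C_{\infty,g-1}$ by $p_0$, and apply Lemma 3 with $\kappa=\nu-g$ for every large $N$.

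The only possible zero of the $d_i$ in the open disc is the origin. So $\Lambda_0$ involves only a bounded initial interval of times, independent of $N$. By uniqueness, $\mu(N+k)$ equals one polynomial $\bar\mu(k)$ outside that interval, and $\bar Y=Y(N+\cdot)$ is also independent of $N$. Letting $N\to\infty$ shows that $\bar\mu\ge0$ on all integers. Thus $\Lambda_0=0$ and $Y=\bar Y(\cdot-N)$ give $\mu\ge0$ and $p(N-1)=p_0$ for every $N$. Also, $\bar Y$ has even degree and positive leading coefficient.

The degree is not zero. Otherwise (5) would make $p_0$ a positive multiple of $p_*$. But an admissible equilibrium for $w^*+\epsilon e$ has slack $s\ge0$ with $\epsilon p_*^\top e=-\mu_*^\top s\le0$, contradicting $p_0^\top e>0$. In particular $g<\nu$.

Nor is the degree less than $\kappa$. Since $e\in\mathcal C_{N,g}$ for some $N$, it has a response with exponentially decaying slack $s\ge0$ for which $\hat f_r$ vanishes to order $\kappa$ at one. If $\deg Y<\kappa$, then (9) would give $p_0^\top e=-\sum\mu^\top s\le0$. Hence $\deg\bar Y=\nu-g$, which is positive and even.

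Add a small positive constant to $\bar Y$, so that $\bar\mu(k)\asymp(1+|k|)^\kappa\mathbf 1$ on the integers. Since $\bar\mu$ is eventually increasing, a fixed large integer $K$ gives $\bar\mu(k+KN)\ge\bar\mu(k)$ for all $N\ge1$ and $k\ge-N$. Apply Lemma 4 with $\pi$ concentrated at $KN$. Uniformly in $N$,
$$\lambda\le c\min\{N,L\}L^{-g}(1+\beta L^\nu).$$
The choice $L=(2cN/\lambda)^{1/g}$ gives $\beta\ge L^{-\nu}$. For $g\ge2$, so does $L=(2c/\lambda)^{1/(g-1)}$. These are the two claimed terms.

*Upper bound.* Each edge direction is interior to a simplex in $\mathcal C_{\infty,g}$. The vertices of these simplices lie in $\mathcal C_{N,g}$ for some finite $N$, so $N_0$ exists.

Use the construction of Appendix C with preview $N_0$. Put $H=N-N_0+1\ge N/N_0$, and let $\bar e=c\lambda$ bound the residuals (6). At vertices with $g\ge1$, we modify the reference on each maximal interval of near times.

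Cut such an interval into consecutive blocks, using a large constant $K$. From the start of a block, take three successive subintervals, each the shortest on which $\sum|e(k)|\ge K\bar e$. If all three fit within $H$ steps and within the near interval, they form a *full* block. Otherwise the block consists of the next $H$ steps, or whatever remains of the near interval if that is shorter. On every block, $\sum|e(k)|\le3(K+1)\bar e$.

On a full block, define $\theta\ge0$ as follows. It starts at zero and rises on the first subinterval, with increments proportional to $|e(k)|$. It is constant on the second, and returns to zero on the third with decrements proportional to $|e(k)|$. Normalize so that $\sum\theta=1$. The second subinterval has at least $K$ steps, so
$$\theta\le1/K,\qquad|\Delta\theta(k)|\le|e(k)|/(K^2\bar e).\tag{13}$$
On the other blocks put $\theta=1/H$.

We carry a vector $\xi(k)\in\mathcal V_g$, equal to zero at the start of the near interval. Let $V$ be its value at the start of the current block. On a full block, choose $z^\circ$, linearly in $V$, with $P(1)z^\circ=(-V,0)$. This is possible because $p_*^\top V=0$ by Lemma 1. On other blocks put $z^\circ=0$. Using the splitting of Appendix C, define
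$$e(k)-\Delta\theta(k)x^\circ=e^0(k)+q(k),\qquad\xi(k+1)=\xi(k)+q(k)-\theta(k)V.$$

The splitting is available by induction over the blocks. Indeed, $V$ is the sum of $q$ over the preceding block, so $|V|\le cK\bar e$ with $c$ independent of $K$. By (13), $|\Delta\theta(k)x^\circ|\le c|e(k)|/K$. For large $K$, (7) then applies and gives $|q(k)|\le c|e(k)|$, which closes the induction. In particular $\xi=O(\lambda)$.

Choose $u^\xi$, linearly in $\xi$, so that $(\xi,u^\xi)$ begins a polynomial zero-slack trajectory of degree less than $g$. Differencing that trajectory shows that $q'=(A-I)\xi+Bu^\xi\in\mathcal V_{g-1}$. Add $\theta z^\circ+(\xi,u^\xi)$ to the reference. The addition is $O(\lambda)$ and has zero slack. Substitution in (1) gives the new residual
$$e^0+q'\quad\text{on full blocks},\qquad e^0+q'+V/H\quad\text{on the others}.$$
Dropping $\xi$ at the end of the near interval creates one further $O(\lambda)$ residual, which is left to the deadbeat gain.

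The residual at time $k$ uses the disturbance only up to time $k+H-1$, so it is known at time $k-N_0+1$, as required. Finally, (8) applies with $\lambda_g=c\lambda/N$ and, if $g\ge2$, $\lambda_{g-1}=c\lambda$. No constant depends on $N$. ∎

### G. Proof of Proposition 1

Reachability makes the vectors $(A-I)^iB$, $i<n$, a basis. Since $C=0$ and $D<0$, the left kernel of $P(1)$ has the required form, and $\det P(\sigma)=D(1-\sigma)^n$. Zero slack means $u=0$, so $\mathcal V_j=\ker(A-I)^j$, which is spanned by the last $j$ basis vectors.

For a response and any $t\ge N$,
$$A^{N-t}x(t)=e+\sum_{k<t}A^{N-1-k}Bu(k).$$
As $A^{-t}$ grows only polynomially, $-\mathcal E_N$ lies between the cone generated by $\{A^\tau B:\tau\le N-1\}$ and its closure. Expanding $A^\tau=\sum_{i<n}\binom\tau i(A-I)^i$ and working modulo $\mathcal V_j$ gives (3). ∎
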